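# On Symmetric Losses for AUC Maximization with Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric losses allow the area under the ROC curve (AUC) to be maximized from corrupted labels. This paper determines how much of their AUC-consistency survives when the scores are confined to an interval of length $B$. First, we show that every continuous non-increasing symmetric loss that is smooth with a negative slope at zero becomes inconsistent, although the constrained class contains a Bayes-optimal ranker. Second, for losses with light tails, we prove that an excess surrogate risk $\varepsilon$ cannot guarantee an AUC regret of smaller order than $B^{-3}+\sqrt{\varepsilon}/B+\varepsilon$. Third, we show that the sigmoid loss attains all three terms, whereas the ramp loss stalls at order $B^{-2}$ and the barrier hinge loss at a constant. Finally, we show that the rescaled risk minimizers converge to the normalized affine arc length of the optimal ROC curve, and we find the exact asymptotic approximation error for every distribution.

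## 1. Introduction

Training labels are often wrong, and the rates at which they are wrong are seldom known. One remedy is a symmetric loss, that is, a margin loss for which $\ell(z)+\ell(-z)$ is constant (Ghosh et al., 2015; van Rooyen et al., 2015). Charoenphakdee, Lee, and Sugiyama (2019) proved that label corruption only rescales and shifts the AUC risk of such a loss. They also showed that a non-increasing symmetric loss with $\ell'(0)<0$ is AUC-consistent. Their barrier hinge loss then obtains convexity by penalizing scores outside an interval on which the loss is symmetric.

The consistency theorem and the barrier make opposite demands on the scores. The theorem allows all measurable functions, and the risk approaches its infimum by pulling apart every two patterns with different class probabilities. A barrier prevents this. So does a bounded output layer, or a cosine similarity divided by a fixed temperature.

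This paper asks whether a well-chosen loss can provide consistency with bounded scores. We allow every measurable function with values in $[0,B]$, so the class always contains a Bayes-optimal ranker. Within the regular non-increasing losses defined below, the answer is negative. We determine the best achievable guarantee up to constants, and we find that it separates losses that the consistency theorem treats alike (Table 1).

We also describe what is learned. In classification, the risk minimizer of a calibrated symmetric loss reveals only the more probable class. In AUC maximization with a large bound $B$, the minimizer measures affine arc length along the optimal ROC curve.

**Table 1.** Worst-case AUC regret of a function in $[0,B]$ whose surrogate risk is within $\varepsilon\le1$ of the best such function, for $B\ge 1$.

| Loss | $\ell(z)$ | Symmetric | Worst-case regret |
|---|---|---|---|
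| Unhinged | $1-z$ | yes | $\Theta(1)$ |
| Barrier hinge | see Section 4.3 | on an interval | $\Theta(1)$ |
| Ramp (integer $B$) | $\max(0,\min(1,\frac{1-z}{2}))$ | yes | $\Theta(B^{-2}+\varepsilon)$ |
| Sigmoid | $(1+e^z)^{-1}$ | yes | $\Theta(B^{-3}+\sqrt\varepsilon/B+\varepsilon)$ |
| Any regular light-tailed loss | see Definition 2 | yes | $\gtrsim B^{-3}+\sqrt\varepsilon/B+\varepsilon$ |
| Logistic | $\log(1+e^{-z})$ | no | $O(e^{-B/4}+\sqrt\varepsilon)$ |

## 2. Preliminaries

This section introduces the quantity that we bound and the losses that we consider.

### 2.1 Notation

A pattern $\boldsymbol x\in\mathbb R^d$ has a label $y\in\{-1,+1\}$. We write $p\in(0,1)$ for the class prior and $\eta(\boldsymbol x)=\Pr(y=1\mid\boldsymbol x)$ for the class probability. The AUC risk of $g\colon\mathbb R^d\to\mathbb R$ is
$$R^\ell(g)=\mathbb E_{\mathrm P}\mathbb E_{\mathrm N}\big[\ell(g(\boldsymbol x_{\mathrm P})-g(\boldsymbol x_{\mathrm N}))\big],$$
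where the expectations are over the two class-conditional distributions. Its infimum over all measurable $g$ is $R^{\ell*}$. With $\ell_{01}(z)=\frac12-\frac12\operatorname{sign}(z)$, the AUC regret is
$$\operatorname{Reg}(g)=R^{\ell_{01}}(g)-R^{\ell_{01}*}.$$

Let $\mathcal G_B$ be the set of measurable functions with values in $[0,B]$. It contains $B\eta$, whose regret is zero. The excess surrogate risk in this class is
$$\operatorname{Exc}_B(g)=R^\ell(g)-\inf_{h\in\mathcal G_B}R^\ell(h).$$

**Definition 1.** The optimal regret bound of a loss $\ell$ is
$$W_\ell(B,\varepsilon)=\sup\{\operatorname{Reg}(g): g\in\mathcal G_B,\ \operatorname{Exc}_B(g)\le\varepsilon\},$$
where the supremum also ranges over all distributions.

### 2.2 Symmetric Losses

A loss is symmetric if $\ell(z)+\ell(-z)=2\ell(0)$ for all $z$. We use two further conditions.

**Definition 2.** Let $\ell$ be a non-increasing symmetric loss.

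- It is *regular* if it is continuous, is continuously differentiable near zero, and satisfies $\ell'(0)<0$.
- It is *light-tailed* if it is nonnegative and $m_\ell:=\int_0^\infty z\ell(z)\,dz$ lies in $(0,\infty)$.

For a regular loss, we fix $a,\mu>0$ such that
$$\mu\le-\ell'(z)\le\tfrac32\mu\qquad\text{for }0<z<2a. \tag{1}$$

Regularity adds mild smoothness to the consistency condition of Charoenphakdee et al. (2019, Theorem 11). The unhinged, ramp, and sigmoid losses are regular. The last two are also light-tailed, with $m_{\rm ramp}=1/12$ and $m_{\rm sig}=\zeta(2)/2<0.823$.

Throughout, the loss is fixed while $B$ varies. Replacing $\ell(z)$ by $\ell(cz)$ is equivalent to replacing $B$ by $cB$.

### 2.3 Learning from Corrupted Labels

Under mutual contamination (Scott et al., 2013; Menon et al., 2015), the sample marked positive contains a proportion $\pi$ of true positives, and the sample marked negative contains a proportion $\pi'<\pi$. Let $R^\ell_{\rm Corr}$ be the AUC risk of these two mixtures. For a symmetric loss, Charoenphakdee et al. (2019, Corollary 2) proved that
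$$R^\ell_{\rm Corr}(g)=(\pi-\pi')R^\ell(g)+(1-\pi+\pi')\ell(0).$$
If the corrupted risk is minimized over $\mathcal G_B$ to accuracy $\varepsilon$, the worst-case clean regret is therefore exactly $W_\ell(B,\varepsilon/(\pi-\pi'))$. Hence it suffices to study clean labels.

## 3. The Limitation of Symmetric Losses with Bounded Scores

In this section, we establish lower bounds that hold for every loss in our classes.

**Related work:** Ranking regret can be bounded by viewing ranking as classification of pairs (Kotłowski et al., 2011). For a light-tailed loss, this reduction and the excess risk bound of Charoenphakdee et al. (2019, Theorem 7) give a linear bound in $R^\ell(g)-R^{\ell*}$. Adding the approximation error of $\mathcal G_B$ yields the baseline
$$W_\ell(B,\varepsilon)\le\frac{\varepsilon+4m_\ell B^{-2}}{\ell(0)}, \tag{2}$$
which we verify in Appendix A.1.

On the negative side, Gao and Zhou (2015) and Uematsu and Lee (2017) showed that minimizers of the hinge risk can have ties. Mao et al. (2023) proved that common surrogates admit only vacuous regret bounds over equicontinuous classes, which cannot separate nearby patterns. That obstruction does not apply to $\mathcal G_B$. Their positive results concern ranking with abstention and include an additive minimizability gap. To our knowledge, the order of $W_\ell$ has not been determined before.

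### 3.1 Failure of AUC-consistency

Our first theorem shows that exact risk minimization leaves a positive regret (see Appendix A.2 for the proof).

**Theorem 3.** *Let $\ell$ be regular, $B>0$, and $n=3\lceil B/a\rceil+1$. There is a distribution on $n$ patterns for which $R^\ell$ has a minimizer in $\mathcal G_B$, and every minimizer $g$ satisfies*
$$\operatorname{Reg}(g)\ge 2/n^3 .$$

Thus no regular loss is AUC-consistent on $\mathcal G_B$ for any finite $B$. The reason is that all gaps between scores share one budget. The gap between the two lowest patterns is worth less than an equal gap in a crowded part of the ranking, so a strictly ordered function can always be improved. A nearly optimal function may happen to break the resulting ties correctly, but a small surrogate risk cannot certify that it does.

### 3.2 Lower Bound for Approximate Minimizers

A learner reaches the minimum only approximately. The next theorem gives the joint dependence on $B$ and $\varepsilon$ (see Appendix A.3 for the proof).

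**Theorem 4.** *For every regular light-tailed loss $\ell$, there is $c_\ell>0$ such that, for all $B\ge1$ and $0\le\varepsilon\le1$,*
$$W_\ell(B,\varepsilon)\ge c_\ell\Big(\frac1{B^3}+\frac{\sqrt\varepsilon}{B}+\varepsilon\Big).$$

There are three regimes. The first term dominates for $\varepsilon\le B^{-4}$, the second for $B^{-4}\le\varepsilon\le B^{-2}$, and the third for $\varepsilon\ge B^{-2}$. In particular, a symmetric loss keeps its linear regret rate only if $B$ is at least of order $\varepsilon^{-1/2}$.

## 4. Regret Bounds of Specific Losses

In this section, we compare familiar losses with the lower bound.

### 4.1 Sigmoid Loss

The sigmoid loss attains Theorem 4 in all three regimes (see Appendix A.4 for the proof).

**Theorem 5.** *For all $B>0$ and $\varepsilon\ge0$,*
$$W_{\rm sig}(B,\varepsilon)\le\frac{267}{B^3}+\frac{66\sqrt\varepsilon}{B}+45\varepsilon .$$

At $\varepsilon=0$, this improves the order in (2) by a factor of $B$. The baseline charges the learner the whole approximation error. Our proof charges only the derivative of that error with respect to $B$. Together with Section 2.3, the two theorems give the following result.

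**Corollary 6.** *Let $B\ge1$ and $0\le\varepsilon\le\pi-\pi'$. If the corrupted sigmoid risk is minimized over $\mathcal G_B$ to accuracy $\varepsilon$, the worst-case clean AUC regret is*
$$\Theta\Big(\frac1{B^3}+\frac1B\sqrt{\frac{\varepsilon}{\pi-\pi'}}+\frac{\varepsilon}{\pi-\pi'}\Big).$$
*No regular light-tailed loss achieves a smaller order.*

### 4.2 Ramp Loss

For the ramp loss, the order of the baseline cannot be improved (see Appendix A.5 for the proof).

**Proposition 7.** *For every integer $B\ge1$ and every $\varepsilon\ge0$,*
$$\frac1{3(B+1)^2}\le W_{\rm ramp}(B,\varepsilon)\le\frac2{3B^2}+2\varepsilon .$$

The lower bound comes from an integer-valued minimizer, which has ties throughout the ranking. Uematsu and Lee (2017) observed a similar discreteness for the hinge loss.

### 4.3 Barrier Hinge Loss

The barrier hinge loss is $\ell(z)=\max\{r-b(r+z),\,b(z-r),\,r-z\}$, where $b>1$ and $r>0$. A three-point example of the kind used by Gao and Zhou (2015) shows that no tuning makes its worst-case regret small (see Appendix A.6 for the proof).

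**Proposition 8.** *The unhinged loss and every barrier hinge loss satisfy $W_\ell(B,0)\ge1/8$ for all $B>0$.*

### 4.4 Comparison with a Non-symmetric Loss

The logistic loss meets every requirement of regularity except symmetry. The following consequence of its known regret bound shows that symmetry is needed in Theorem 3 (see Appendix A.7 for the proof).

**Proposition 9.** *The logistic loss satisfies $W_\ell(B,\varepsilon)\le4e^{-B/4}+2\sqrt\varepsilon$.*

## 5. Affine Arc Length as the Limiting Risk Minimizer

In this section, we fix the distribution and let $B$ grow. AUC risks do not depend on the class prior, so we set $p=1/2$.

Let $F_\eta$ and $q$ be the distribution function and quantile function of $\eta(\boldsymbol x)$. The derivative $q'$ exists almost everywhere. The optimal ROC curve is
$$C(u)=\Big(2\int_u^1(1-q),\ 2\int_u^1q\Big),\qquad 0\le u\le1,$$
and $\det(C',C'')=4q'$. Its affine length, and the normalized affine arc length at a pattern, are
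$$\Omega=\int_0^1(4q')^{1/3},\qquad s(\boldsymbol x)=\frac1\Omega\int_0^{F_\eta(\eta(\boldsymbol x))}(4q')^{1/3}.$$
The next theorem needs no smoothness of the loss or the distribution (see Appendix A.8 for the proof).

**Theorem 10.** *For every light-tailed loss $\ell$, there is $\kappa_\ell\in(0,m_\ell]$ such that, for every distribution,*
$$\lim_{B\to\infty}B^2\Big(\inf_{g\in\mathcal G_B}R^\ell(g)-R^{\ell*}\Big)=\kappa_\ell\,\Omega^3 .$$
*If $\ell$ is convex on $[0,\infty)$, then $\kappa_\ell=m_\ell$. For any light-tailed $\ell$, if $\Omega>0$ and $g_B\in\mathcal G_B$ satisfy $\operatorname{Exc}_B(g_B)=o(B^{-2})$, then*
$$\mathbb E\big|g_B(\boldsymbol x)/B-s(\boldsymbol x)\big|\to0 .$$

All light-tailed losses therefore learn the same limiting function. For example, take class-conditional densities $\mathcal N(\pm\Delta,1)$ with $\Delta>0$. The affine arc length element is proportional to $e^{-x^2/3}dx$, so $s(x)=\Phi(\sqrt{2/3}\,x)$, where $\Phi$ is the standard normal distribution function.

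The limit agrees with robustness to corruption. Corruption acts on the ROC curve by a linear map with determinant $\pi-\pi'$, which multiplies $\Omega^3$ by $\pi-\pi'$ and leaves $s$ unchanged. Moreover, Jensen's inequality gives $\Omega^3\le4$, with equality when $\eta$ is uniform on $[0,1]$. Hence Theorem 5 cannot be obtained by estimating the approximation error in (2) more carefully.

The cube of affine length is classical in polygonal approximation of convex curves (McClure and Vitale, 1975; Ludwig, 1999). For the ramp loss with integer $B$, our approximation problem reduces to that one. Theorem 10 extends the law to all light-tailed losses, for which no such reduction is available in general. In ranking, Clémençon and Vayatis (2010) studied piecewise linear approximation of the optimal ROC curve, and Liu (2022) studied its Euclidean length.

## 6. Conclusion

We determined how far the AUC-consistency of non-increasing symmetric losses extends to bounded scores. Every regular loss is inconsistent. Among regular light-tailed losses, the best regret bound has order $B^{-3}+\sqrt\varepsilon/B+\varepsilon$, and the sigmoid loss attains it. We also identified affine arc length as the limiting risk minimizer. These results concern population risks. The hard distributions in Theorems 3 and 4 depend on the parameters, and we have not optimized the constants in the regret bounds.

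## Appendix A. Proofs

### A.1 Pairwise Risk of a Symmetric Loss

Let $\ell$ be non-increasing and symmetric. Then $\varphi=\ell(0)-\ell$ is odd and non-decreasing. Write $(\eta,g)$ and $(\eta',g')$ for the values at two independent patterns, and define
$$S^\ell(g)=\mathbb E[(\eta-\eta')_+\,\ell(g-g')].$$
We have $p(1-p)R^\ell(g)=\mathbb E[\eta(1-\eta')\ell(g-g')]$ and
$$\eta(1-\eta')=(\eta-\eta')_++\big(\min(\eta,\eta')-\eta\eta'\big).$$
The last bracket is unchanged when the patterns are exchanged, so its contribution does not depend on $g$. Therefore
$$R^\ell(g)=\text{const}+\frac{S^\ell(g)}{p(1-p)}. \tag{3}$$
For $\ell_{01}$ and for light-tailed losses, $S^\ell\ge0$ and $S^\ell(B\eta)\to0$ as $B\to\infty$. In these cases, the constant is $R^{\ell*}$.

Since $\varphi$ is odd, exchanging the patterns also gives
$$S^\ell(g)-\ell(0)\,\mathbb E(\eta-\eta')_+=-\tfrac12\mathbb E[(\eta-\eta')\varphi(g-g')]=-\mathbb E[\eta\,\bar\varphi(g)], \tag{4}$$
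where $\bar\varphi(z)=\mathbb E\varphi(z-g')$. This function is non-decreasing and depends only on the law of $g$.

Let $q$ be the quantile function of $\eta$. For a bounded non-decreasing $G$ on $(0,1)$, put
$$I^\ell(G)=\iint_{v<u}(q(u)-q(v))\,\ell(G(u)-G(v))\,dv\,du .$$
By Fubini's theorem,
$$I^\ell(G)=\int w_G\,dq,\qquad w_G(c)=\iint_{v<c<u}\ell(G(u)-G(v))\,dv\,du .$$
Finally, let $A(B)=\inf_{g\in\mathcal G_B}S^\ell(g)$.

**Lemma 11.**

*(a) If $g$ is bounded and has quantile function $G$, then $S^\ell(g)\ge I^\ell(G)$.*

*(b) $A(B)$ is the infimum of $I^\ell(G)$ over non-decreasing $G\colon(0,1)\to[0,B]$. In particular, it depends on the distribution only through $q$.*

*(c) Let $\ell$ be light-tailed. If $G(u)-\beta u$ is non-decreasing for some $\beta>0$, then $w_G\le m_\ell/\beta^2$. Consequently, $A(B)\le m_\ell/B^2$.*

*Proof.* (a) Let $U$ be uniform on $(0,1)$. The pair $(q(U),G(U))$ has the same marginals as $(\eta,g)$, and its value of $S^\ell$ is $I^\ell(G)$. The Hardy–Littlewood rearrangement inequality states that, for bounded variables with given marginals, the expected product is largest when both are non-decreasing functions of $U$. Thus $\mathbb E[\eta\bar\varphi(g)]\le\mathbb E[q(U)\bar\varphi(G(U))]$. Now apply (4).

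(b) One inequality follows from (a). For the other, fix $G$ and extend it to $[0,1]$. For each atom $t$ of $\eta$, independently draw $\xi_t$ uniformly from $(F_\eta(t-),F_\eta(t))$. For all other $t$, put $\xi_t=F_\eta(t)$. Set $g(\boldsymbol x)=G(\xi_{\eta(\boldsymbol x)})$. Pairs with $\eta=\eta'$ have weight zero, so the expectation of $S^\ell(g)$ over $\xi$ is $I^\ell(G)$. Some realization does at least as well.

(c) For each $z$, the set of $v$ with $v<c<v+z$ has length at most $z$. Hence $w_G(c)\le\int_0^\infty z\ell(\beta z)\,dz=m_\ell/\beta^2$. For the last claim, take $G(u)=Bu$ and note that $dq$ has total mass at most one. ∎

Bound (2) follows from $\ell\ge\ell(0)\ell_{01}$, Lemma 11(c), and (3) with $p=1/2$.

**Lemma 12.** *If $\ell$ is regular, $0\le z\le a$, and $\delta\ge0$, then $\varphi(z+\delta)-\varphi(z)\ge\frac25\varphi(\delta)$.*

*Proof.* Call the left side $T$. If $\delta\le a$, then (1) gives $T\ge\mu\delta\ge\frac23\varphi(\delta)$. If $\delta>a$, then $T\ge\mu a$, and $\varphi(\delta)\le T+\varphi(z)\le T+\frac32\mu a\le\frac52T$. ∎

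### A.2 Proof of Theorem 3

Take $n$ equally likely patterns with $\eta_i=(i-\frac12)/n$. Then $p=1/2$ and
$$n^3S^\ell(g)=\sum_{i<j}(j-i)\,\ell(g_j-g_i). \tag{5}$$
A minimizer exists by compactness. If it is not strictly increasing, then (3) gives $\operatorname{Reg}(g)\ge2/n^3$. Suppose, for a contradiction, that a minimizer satisfies $g_1<\dots<g_n$.

Put $\delta=g_2-g_1$, and put $D_j=\ell(g_j-g_2)-\ell(g_j-g_1)\ge0$ for $j\ge3$. Lowering $g_2$ to $g_1$ cannot decrease (5), so
$$\sum_{j\ge3}(j-2)D_j\le\varphi(\delta).$$
Instead, raise $g_1$ to $g_2$. Since $j-1\le2(j-2)$ for $j\ge 3$, this increases (5) by
$$\varphi(\delta)+\sum_{j\ge3}(j-1)D_j\le3\varphi(\delta).$$

The resulting vector is non-decreasing and has entries in $[\delta,B]$. Divide $[0,B]$ into $\lceil B/a\rceil$ intervals of length at most $a$. One of them contains four consecutive entries, say those with indices $i-1,i,i+1,i+2$.

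Now lower the first $i$ entries by $\delta$. The vector remains feasible, and no term of (5) increases. Among the four chosen indices, the pairs that cross from $\{i-1,i\}$ to $\{i+1,i+2\}$ have weights $1,2,2,3$. By Lemma 12, (5) decreases by at least $\frac{16}5\varphi(\delta)$. Since $\varphi(\delta)>0$, the two moves together strictly decrease the risk, a contradiction. ∎

### A.3 Proof of Theorem 4

It suffices to obtain each term separately. Theorem 3 gives $B^{-3}$.

For the linear term, take two equally likely patterns with $\eta=\frac12\pm\tau$, where $0\le\tau\le\frac12$. A constant function has regret $\tau$ and excess risk at most $2\tau\ell(0)$. Hence
$$W_\ell(B,\varepsilon)\ge\min\{1/2,\ \varepsilon/(2\ell(0))\}. \tag{6}$$

For the middle term, we find many pairs whose order can be reversed cheaply. We select the distribution by touching a value function with a paraboloid, a standard device in the theory of viscosity solutions (Crandall et al., 1992).

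**Step 1: Selecting the distribution.** Let $n=4\lceil B/a\rceil$, $0<\tau\le1/(56n)$, and $c_i=(i-\frac12)/n$. For $\theta$ in the box
$$\mathcal Q=\{\theta\in\mathbb R^n:|\theta_i-c_i|\le1/(4n)\text{ for all }i\},$$
take $2n$ equally likely patterns $\boldsymbol x_i^\pm$ with $\eta(\boldsymbol x_i^\pm)=\theta_i\pm\tau$. These values lie in $[0,1]$ and have the same order for every $\theta\in\mathcal Q$. Thus $\mathbb E(\eta-\eta')_+$ is affine in $\theta$. Also $p\in[\frac7{16},\frac9{16}]$, so $4\le1/(p(1-p))\le5$.

Let $V(\theta)$ be the minimum of $S^\ell$ over $\mathcal G_B$. It is continuous, and $0\le V\le m_\ell/B^2$ by Lemma 11(c). Put $\Lambda=256\,n\,m_\ell/B^2$, and fix $\theta\in\mathcal Q$ minimizing $V(\theta)+\Lambda\|\theta-c\|_2^2$.

Comparison with $c$ gives $\|\theta-c\|_2^2\le1/(256n)$. Hence all but at most $n/4$ indices satisfy $|\theta_i-c_i|\le1/(8n)$. For these indices, $\theta\pm7\tau e_i\in\mathcal Q$, where $e_i$ is the $i$th unit vector. Minimality then gives
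$$V(\theta+7\tau e_i)+V(\theta-7\tau e_i)-2V(\theta)\ge-98\Lambda\tau^2. \tag{7}$$

**Step 2: Selecting the pairs.** Let $g$ be a minimizer at $\theta$, and write $b_i^\pm=g(\boldsymbol x_i^\pm)$. Exchanging two scores preserves the law of $g$. By (4), we may therefore assume that $b_i^-\le b_i^+$ for every $i$.

Divide $[0,B]$ into $n/4$ intervals of length at most $a$. With at most one exception per interval, each index $i$ has some $j\ne i$ with $0\le b_i^--b_j^-\le a$. Call $i$ *good* if it has this property and satisfies $|\theta_i-c_i|\le1/(8n)$. At least $n/2$ indices are good.

Define
$$f_i=\varphi(b_i^+-b_i^-),\qquad T_i=\sum_{\boldsymbol x\ne\boldsymbol x_i^\pm}\big[\varphi(b_i^+-g(\boldsymbol x))-\varphi(b_i^--g(\boldsymbol x))\big].$$
All summands are nonnegative. For a good $i$, Lemma 12 applied to the summand of $\boldsymbol x_j^-$ gives $f_i\le\frac52T_i$.

**Step 3: Bounding $T_i$.** Fix a good $i$. By (4), $S^\ell(g)$ equals an affine function of $\theta$, independent of $g$, minus
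$$\frac1{4n^2}\sum_{\{\boldsymbol x,\boldsymbol x'\}}(\eta(\boldsymbol x)-\eta(\boldsymbol x'))\,\varphi(g(\boldsymbol x)-g(\boldsymbol x')),$$
where the sum is over unordered pairs. Put
$$L(t,b)=\sum_{\boldsymbol x\ne\boldsymbol x_i^\pm}(t-\eta(\boldsymbol x))\varphi(b-g(\boldsymbol x)),\qquad L_0=L(\theta_i,b_i^+)+L(\theta_i,b_i^-).$$
The summands that involve $\boldsymbol x_i^+$ or $\boldsymbol x_i^-$ total
$$L(\theta_i+\tau,b_i^+)+L(\theta_i-\tau,b_i^-)+2\tau f_i=L_0+\tau T_i+2\tau f_i .$$

At $\theta+7\tau e_i$, give both patterns the score $b_i^+$. At $\theta-7\tau e_i$, give both the score $b_i^-$. Keep all other scores. The corresponding summands of these two candidates together total
$$2L(\theta_i+7\tau,b_i^+)+2L(\theta_i-7\tau,b_i^-)=2L_0+14\tau T_i .$$
The left side of (7) is therefore at most
$$-\frac{12\tau T_i-4\tau f_i}{4n^2}\le-\frac{2\tau T_i}{4n^2}.$$
We conclude that $\tau T_i/(4n^2)\le49\Lambda\tau^2$.

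**Step 4: Reversing the good pairs.** Exchange $b_i^-$ and $b_i^+$ for every good $i$, and call the result $\tilde g$. The function $\bar\varphi$ is unchanged. By (4), the costs of the exchanges add, and each cost equals
$$\frac{2\tau}{2n}\big(\bar\varphi(b_i^+)-\bar\varphi(b_i^-)\big)=\frac{2\tau(T_i+2f_i)}{4n^2}\le588\Lambda\tau^2 .$$
Since $n\le4(1+1/a)B$, we obtain
$$\operatorname{Exc}_B(\tilde g)\le5\cdot588\,n\Lambda\tau^2\le C_\ell\tau^2$$
for a constant $C_\ell$ depending only on $\ell$. Every good pair is now reversed or tied, so
$$\operatorname{Reg}(\tilde g)\ge4\cdot\frac n2\cdot\frac{2\tau}{4n^2}\cdot\frac12=\frac\tau{2n}.$$

For $\varepsilon>0$, choose $\tau=\min\{\sqrt{\varepsilon/C_\ell},\,1/(56n)\}$. This bounds $W_\ell(B,\varepsilon)$ below by a constant times $\min\{\sqrt\varepsilon/B,\,B^{-2}\}$, which gives the middle term when $\varepsilon\le B^{-2}$. Otherwise $\sqrt\varepsilon/B\le\varepsilon$, and (6) applies. ∎

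### A.4 Proof of Theorem 5

We may set $p=1/2$. Let $\ell$ be the sigmoid loss, $m=m_\ell$, and $k=-\ell'=\ell(1-\ell)$. The function $k$ is even and satisfies
$$|k'|\le k\le\ell,\qquad k(z+y)\le e^{|y|}k(z),\qquad k\ge\tfrac16\ \text{ on }[-1,1].$$

Let $g\in\mathcal G_B$ have $\operatorname{Exc}_B(g)\le\varepsilon$ and quantile function $G$. Write $\varepsilon_0=\varepsilon/4$ and $I=I^\ell(G)$. By Lemma 11,
$$A(B)\le I\le S^\ell(g)\le A(B)+\varepsilon_0\le m/B^2+\varepsilon_0. \tag{8}$$
Fix $0<t\le1/2$.

**Step 1: The value of a longer interval.** The loss is convex on $[0,\infty)$, so $I^\ell$ is convex on non-decreasing functions. By Lemma 11(b), $A$ is convex. Hence
$$\frac{A(B)-A(B+t)}t\le\frac{A(2B/3)-A(B)}{B/3}\le\frac{27m}{4B^3}=:\lambda. \tag{9}$$

**Step 2: The gradient is small.** Define
$$F(u)=\int_0^1(q(u)-q(v))\,k(G(u)-G(v))\,dv,\qquad h=\mathbf 1\{F>0\}.$$
By antisymmetry, $\int F=0$, so $\int hF=\frac12\|F\|_1$.

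Regard $G+th$ as a scoring function for a uniform pattern on $(0,1)$ with class probability $q$. Its values lie in $[0,B+t]$. Taylor's theorem gives
$$\ell(z+y)\le\ell(z)-yk(z)+\tfrac12t^2e^t\ell(z)\qquad\text{for }|y|\le t.$$
Apply this with $z=G(u)-G(v)$ and $y=t(h(u)-h(v))$, and integrate against $(q(u)-q(v))_+$. Symmetrizing the linear term yields
$$A(B+t)\le I-t\int hF+\tfrac12t^2e^tI .$$
Using (8), (9), and $e^t<1.7$, we obtain
$$\|F\|_1\le2\varepsilon_0/t+2\lambda+1.7\,tI. \tag{10}$$

**Step 3: Near ties have small weight.** Let $E=\{(u,v):|G(u)-G(v)|\le t\}$, and let $\nu(u)$ be the measure of $\{v:(u,v)\in E\}$. It is positive for almost every $u$. Put
$$N=\iint_E|q(u)-q(v)|,\qquad H(v)=\int_0^1|q(v)-q(w)|\,k(G(v)-G(w))\,dw .$$
Since $k$ is even and $k\le\ell$, we have $\int H\le2I$. For $(u,v)\in E$,
$$\begin{aligned}F(u)-F(v)={}&(q(u)-q(v))\int k(G(u)-G(w))\,dw\\&+\int(q(v)-q(w))\big[k(G(u)-G(w))-k(G(v)-G(w))\big]\,dw .\end{aligned}$$
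The first integral is at least $\frac16\max\{\nu(u),\nu(v)\}$, because $2t\le1$. The second has absolute value at most $(e^t-1)H(v)\le1.3\,tH(v)$. Thus
$$|q(u)-q(v)|\le\frac{6|F(u)|}{\nu(u)}+\frac{6\big(|F(v)|+1.3\,tH(v)\big)}{\nu(v)} .$$
Integrating over $E$ cancels the denominators. By (10),
$$N\le12\|F\|_1+15.6\,tI\le24\varepsilon_0/t+24\lambda+36\,tI. \tag{11}$$

**Step 4: Returning from $G$ to $g$.** Let $\rho(z)=\ell_{\rm ramp}(z/t)$. The loss $\ell-\frac t3\rho$ is symmetric. It is also non-increasing, since $k\ge1/6$ on $[-t,t]$. Applying Lemma 11(a) to this loss gives
$$S^\rho(g)-I^\rho(G)\le\frac3t\big(S^\ell(g)-I\big)\le\frac{3\varepsilon_0}t .$$
Moreover, $I^\rho(G)\le N/4$ and $\ell_{01}\le2\rho$. Combining these facts with (3), (8), and (11), we obtain
$$\operatorname{Reg}(g)\le8S^\rho(g)\le\frac{18\varepsilon}t+\frac{324m}{B^3}+18t\Big(\varepsilon+\frac{4m}{B^2}\Big).$$

Here $324m<267$ and $72m<60$. It remains to choose $t$.

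- If $\varepsilon=0$, let $t\to0$.
- If $0<B\sqrt\varepsilon\le1$, take $t=B\sqrt\varepsilon/2$. The terms involving $t$ total at most $66\sqrt\varepsilon/B+9\varepsilon$.
- If $B\sqrt\varepsilon>1$, take $t=1/2$. They total at most $45\varepsilon+30/B^2\le45\varepsilon+30\sqrt\varepsilon/B$. ∎

### A.5 Proof of Proposition 7

The upper bound is (2). For the lower bound, let $\eta$ be uniform on $[0,1]$, and let $G\colon(0,1)\to[0,B]$ be non-decreasing.

Draw $\xi$ uniformly from $[0,1)$. The function $\lfloor G+\xi\rfloor$ takes values in $\{0,\dots,B\}$. Its level sets are intervals, with lengths $h_0,\dots,h_B$. Two scores at distance $z\ge0$ fall in the same level with probability $(1-z)_+=2\ell_{\rm ramp}(z)$. Therefore
$$I^{\ell_{\rm ramp}}(G)=\mathbb E_\xi\sum_{i=0}^B\frac{h_i^3}{12}\ge\frac1{12(B+1)^2}.$$
The staircase with values $0,\dots,B$ on intervals of equal length attains equality. By Lemma 11, it minimizes the ramp risk over $\mathcal G_B$. By (3), its regret is $1/(3(B+1)^2)$. ∎

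### A.6 Proof of Proposition 8

Let the positive class be uniform on $\{\boldsymbol x_1,\boldsymbol x_2\}$ and the negative class be uniform on $\{\boldsymbol x_2,\boldsymbol x_3\}$. With $u=g(\boldsymbol x_1)-g(\boldsymbol x_2)$ and $v=g(\boldsymbol x_2)-g(\boldsymbol x_3)$,
$$4R^\ell(g)=\ell(0)+\ell(u)+\ell(v)+\ell(u+v).$$
Any function with $u>0$ and $v=0$ has regret $1/8$.

For the unhinged loss, $(u,v)=(B,0)$ is optimal in $\mathcal G_B$. The same holds for the barrier hinge loss if $B\le r$, since that loss equals $r-z$ on $[-r,r]$.

If $B>r$, use the inequality $\ell(z)\ge|z-r|$ for the barrier hinge loss. It gives
$$4R^\ell(g)\ge r+(r-u)+(r-v)+(u+v-r)=2r,$$
with equality at $(u,v)=(r,0)$. ∎

### A.7 Proof of Proposition 9

Set $p=1/2$, and let $g^*=\log\frac\eta{1-\eta}$, allowing infinite values. Minimizing the logistic risk separately for each pair shows that $R^{\ell*}\ge R^\ell(g^*)$.

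Let $g_0$ be $g^*$ clipped to $[-B/2,B/2]$, so that $g_0+B/2\in\mathcal G_B$. We have $e^{\pm g_0}\le e^{\pm g^*}+e^{-B/2}$. Also $\mathbb E_{\mathrm P}e^{-g^*}\le1$ and $\mathbb E_{\mathrm N}e^{g^*}\le1$. Since $\log(1+z)$ is increasing and 1-Lipschitz on $[0,\infty)$,
$$R^\ell(g_0)-R^{\ell*}\le2e^{-B/2}+e^{-B}\le3e^{-B/2}.$$
Gao and Zhou (2015) proved that $\operatorname{Reg}(g)\le2\sqrt{R^\ell(g)-R^{\ell*}}$ for the logistic loss. Hence $W_\ell(B,\varepsilon)\le2\sqrt{\varepsilon+3e^{-B/2}}$, which implies the claim. ∎

### A.8 Proof of Theorem 10

The plan follows high-resolution quantization theory (Graf and Luschgy, 2000): we solve the uniform case and then approximate by step functions.

Write $m=m_\ell$, $\omega(J)=\int_J(q')^{1/3}$, and $\omega=\omega((0,1))$, so that $\Omega^3=4\omega^3$. By (3), the first claim is $B^2A(B)\to\kappa_\ell\,\omega^3$.

For an interval $J$ and an integrable $f\ge0$, define
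$$I_J[f,G]=\iint_{v<u,\ u,v\in J}\Big(\int_v^uf\Big)\ell(G(u)-G(v))\,dv\,du .$$
We omit $J$ when $J=(0,1)$. Decompose $dq=q'\,du+\sigma$ with $\sigma$ singular. Then
$$I^\ell(G)=I[q',G]+\int w_G\,d\sigma. \tag{12}$$
If $G(u)-\gamma Bu$ is non-decreasing for some $\gamma>0$, Lemma 11(c) gives
$$\big|I_J[q',G]-I_J[f,G]\big|\le\frac{m\,\|q'-f\|_{L^1(J)}}{\gamma^2B^2}. \tag{13}$$
We also use that $f\to q'$ in $L^1(J)$ implies $\int_Jf^{1/3}\to\omega(J)$.

**Step 1: The uniform case.** Let $A_0(B)$ be the infimum of $I[1,G]$ over non-decreasing $G\colon(0,1)\to[0,B]$. By scaling, if $J$ has length $h$, the infimum of $I_J[1,G]$ over non-decreasing functions with oscillation at most $b$ is $h^3A_0(b)$.

Put $\kappa=\sup_{B>0}B^2A_0(B)$. Since $\ell(B)/6\le A_0(B)\le m/B^2$, and $\ell(B)>0$ for small $B$, we have $0<\kappa\le m$.

Fix $b>0$ and divide $[0,B]$ into $n=\lceil B/b\rceil$ intervals of length at most $b$. Their preimages under $G$ are intervals with lengths $h_j$ summing to one. Discarding pairs from different intervals gives
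$$I[1,G]\ge A_0(b)\sum_jh_j^3\ge A_0(b)/n^2 .$$
Thus $\liminf_BB^2A_0(B)\ge b^2A_0(b)$ for every $b$, and so $B^2A_0(B)\to\kappa$. We set $\kappa_\ell=\kappa$.

Suppose that $\ell$ is convex on $[0,\infty)$. Since $\int_0^{1-z}(G(v+z)-G(v))\,dv\le Bz$, Jensen's inequality gives
$$B^2A_0(B)\ge B^2\int_0^1z(1-z)\,\ell\Big(\frac{Bz}{1-z}\Big)dz=\int_0^\infty\frac{y\,\ell(y)}{(1+y/B)^4}\,dy .$$
The right side tends to $m$, so $\kappa=m$ in this case.

**Step 2: A local lower bound.** Let $G_B$ be non-decreasing with oscillation at most $\beta B$ on $J$, where $\beta>0$. We claim that, along any sequence $B\to\infty$,
$$\liminf B^2I_J[q',G_B]\ge\kappa\,\omega(J)^3/\beta^2. \tag{14}$$

Fix $\gamma>0$ and put $\tilde G_B(u)=G_B(u)+\gamma Bu$. This replacement does not increase $I_J$. Let $f\ge0$ be a step function on $J$, with values $f_j$ on finitely many intervals of lengths $h_j>0$.

The oscillations $b_j$ of $\tilde G_B$ on these intervals tend to infinity and sum to at most $(\beta+\gamma)B$. Step 1 and Hölder's inequality give
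$$I_J[f,\tilde G_B]\ge(\kappa-o(1))\sum_j\frac{f_jh_j^3}{b_j^2}\ge(\kappa-o(1))\frac{\big(\int_Jf^{1/3}\big)^3}{(\beta+\gamma)^2B^2}.$$
Apply (13), let $f\to q'$ in $L^1(J)$, and then let $\gamma\to0$. This proves (14). In particular, $\liminf B^2A(B)\ge\kappa\omega^3$.

**Step 3: The upper bound.** Fix $\gamma>0$ and a positive step function $f$ on $(0,1)$, with values $f_j$ on intervals of lengths $h_j$. Give the $j$th interval the score budget
$$b_j=B\,f_j^{1/3}h_j\Big/\int f^{1/3}.$$
On each interval, take a rescaled function that attains $A_0(b_j)$ up to $o(B^{-2})$. Stack these functions to form a non-decreasing $G^0\colon(0,1)\to[0,B]$.

Let $Z$ be a Lebesgue null set carrying $\sigma$. For $i\ge1$, choose an open set $O_i\supset Z$ with $|O_i|\le2^{-i}$. Define
$$G(u)=G^0(u)+\gamma B\Big(u+\sum_{i\ge1}|O_i\cap(0,u)|\Big).$$
Its values lie in $[0,(1+2\gamma)B]$.

Pairs within one interval contribute to $I[f,G]$ a total of at most
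$$\kappa\sum_j\frac{f_jh_j^3}{b_j^2}+o(B^{-2})=\frac{\kappa\big(\int f^{1/3}\big)^3+o(1)}{B^2}.$$
Every other pair straddles one of finitely many endpoints. Each endpoint contributes at most
$$(\max f)\int_0^1z^2\ell(\gamma Bz)\,dz=\frac{\max f}{\gamma^2B^2}\int_0^{\gamma B}\frac y{\gamma B}\,y\,\ell(y)\,dy=o(B^{-2}),$$
by dominated convergence.

It remains to treat $\sigma$. Given $c\in Z$ and $n\ge1$, choose $\delta>0$ with $(c-\delta,c+\delta)\subset O_1\cap\dots\cap O_n$. Splitting the pairs according to whether $u-v<\delta$ gives
$$B^2w_G(c)\le\frac m{n^2\gamma^2}+\frac1{\gamma^2}\int_{\delta\gamma B}^\infty z\ell(z)\,dz .$$
Since $n$ is arbitrary, $B^2w_G\to0$ on $Z$. Also $B^2w_G\le m/\gamma^2$, so $B^2\int w_G\,d\sigma\to0$.

By (12) and (13),
$$\limsup_{B\to\infty}B^2A((1+2\gamma)B)\le\kappa\Big(\int f^{1/3}\Big)^3+\frac{m\|q'-f\|_1}{\gamma^2}.$$
Let $f\to q'$ and then $\gamma\to0$. Together with Step 2, this proves $B^2A(B)\to\kappa\omega^3$.

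**Step 4: Convergence of the scores.** Assume $\omega>0$, and let $G_B$ be the quantile function of $g_B$. By Lemma 11, $B^2I^\ell(G_B)\to\kappa\omega^3$. By Helly's selection theorem, every sequence $B\to\infty$ has a subsequence along which $G_B/B$ converges pointwise.

Fix $c\in(0,1)$, and let $y$ be the limit of $G_B(c)/B$ along such a subsequence. Put $\omega_1=\omega((0,c))$ and $\omega_2=\omega((c,1))$. Apply (14) on the two sides of $c$, with $\beta$ decreasing to $y$ and to $1-y$, respectively. This gives
$$\omega^3\ge\frac{\omega_1^3}{y^2}+\frac{\omega_2^3}{(1-y)^2},$$
where a term with zero numerator is omitted. The right side has minimum $\omega^3$ on $[0,1]$, attained only at $y=\omega_1/\omega$. Hence $G_B/B$ converges pointwise to $\Gamma(c):=\omega((0,c))/\omega$. Consequently, $g_B/B$ converges in law to $\Gamma(U)$, where $U$ is uniform.

Let $(\eta,Y)$ be any subsequential limit in law of $(\eta,g_B/B)$, and let $(\eta',Y')$ be an independent copy. We have $S^{\ell_{01}}(g_B)\le S^\ell(g_B)/\ell(0)\to0$. Lower semicontinuity therefore gives
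$$\mathbb E\big[(\eta-\eta')_+\mathbf 1\{Y<Y'\}\big]=0 .$$
Thus $\eta$ and $Y$ are comonotone, and their joint law is that of $(q(U),\Gamma(U))$. The function $\Gamma$ is continuous and is constant on every interval on which $q$ is constant. It follows that $Y=\Gamma(F_\eta(\eta))$ almost surely.

We have shown that $(\eta,g_B/B)$ converges in law to $(\eta,s)$. For every continuous $\psi$ on $[0,1]$, the triangle inequality now gives
$$\limsup_{B\to\infty}\mathbb E|g_B/B-s|\le2\,\mathbb E|s-\psi(\eta)| .$$
Since $s$ is a bounded measurable function of $\eta$, the right side can be made arbitrarily small. ∎
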